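# THE EXACT REGULARIZATION THRESHOLD AND THE OPTIMAL ERROR EXPONENT OF THE SYMMETRIZED LAPLACIAN INVERSE MATRIX (SLIM)

Claude

*Autonomous unpublished manuscript*

*Abstract:* Spectral clustering with the symmetrized Laplacian inverse matrix (SLIM) is known to have misclassification rate $O\{\log d/(g^2d)\}$, where $d$ is the degree scale and $g$ is the eigen gap. That bound requires trimming of large degrees and a regularization parameter $\tau$ of order $d$, and whether regularization is needed at all was left open. We improve the rate to $\exp(-cg^2d)$ in general stochastic block models, and determine exactly how much regularization the balanced model requires. For a fixed out-in ratio and $1\ll d\ll\log n$, the trimmed method has an explicit threshold $\tau_c$ of order $\min(d,\log n/d)^{1/2}$. Above $\tau_c$, the SLIM attains the minimax error exponent without a refinement step. Below $\tau_c$, and in particular at $\tau=0$, it is inconsistent. We also find the exact degree above which trimming can be omitted.

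*Key words and phrases:* Community detection, minimax rate, phase transition, regularization, sparse network, stochastic block model.

## 1. Introduction

When the expected degree $d$ of a network with $n$ nodes is much smaller than $\log n$, some nodes have very few neighbors and others have very many. Such nodes are rare, yet they can take over the leading eigenvectors of a matrix built from the network. Spectral methods are therefore regularized, by adding $\tau/n$ to each entry of the adjacency matrix, or trimmed, by discarding the edges at nodes of large degree.

Jing, Li, Ying and Yu (2022) introduced the SLIM, a symmetrized sum of discounted random walk transition matrices. Their main theorem bounds its misclassification rate under the stochastic block model (SBM) by $C\log d/(g^2d)$, where $g$ is the population eigen gap. The theorem uses trimming, takes $\tau$ of order $d$, and leaves out the step of their algorithm that deletes the diagonal. Because the method worked well with $\tau=0$ in experiments, they asked whether regularization can be removed. Qing and Wang (2020) extended the SLIM to mixed memberships, with polynomial error bounds for degrees of order at least $\log n$.

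More is known about other procedures. Le, Levina and Vershynin (2017) proved optimal concentration of the regularized Laplacian for $\tau\asymp d$, which gives a polynomial error rate. Zhang and Zhou (2016) found the minimax rate, which is exponential, and Gao et al. (2017) attained it by refining a spectral estimate. Zhou (2026) came within a constant factor of the oracle risk with a likelihood refinement of a spectral representation. For methods without refinement, Abbe et al. (2020) and Deng, Ling and Strohmer (2021) obtained sharp results at degrees of order $\log n$. The closest work below that order is Zhang (2024). He found the exact error exponent for the trimmed adjacency matrix, when the connection probabilities take two values of the same order. To our knowledge, no exponential rate has been published in this range for an unrefined spectral method based on the random walk or the normalized Laplacian.

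In this paper, we analyze the SLIM with or without trimming, and with or without deletion of the diagonal.

- For an arbitrary block matrix, the error is at most $\exp(-cg^2d)$. The signal condition is $g^2d\to\infty$, with no logarithmic factor.
- In the balanced model, the SLIM attains the minimax exponent, including its constant.
- These rates hold when an explicit ratio $\rho$ is below one. In the sparse balanced model, the SLIM is inconsistent when $\rho$ is above one. This gives sharp thresholds for both regularization and trimming, and answers the question of Jing et al. (2022) in the negative.

Section 2 describes the method and the cause of the thresholds. Section 3 states the results, and Section 4 discusses them. All proofs are in the Supplementary Material that follows.

## 2. Methodology

### 2.1. Motivation

The following calculation is heuristic. Consider an isolated star with $r$ leaves. In the basis formed by its center and the normalized indicator of its leaves, the regularized transition matrix is approximately
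$$\begin{pmatrix}0&\sqrt r/(r+\tau)\\ \sqrt r/(1+\tau)&0\end{pmatrix}.$$
Its eigenvalues vanish as $\tau\to\infty$. However, when $\tau\asymp\sqrt r$, the matrix is close to a nonzero nilpotent matrix, whose symmetric part does not vanish. With discount factor $\alpha$, the star gives the SLIM an eigenvalue near $\alpha\sqrt r/(2\tau)$. Similarly, a hub with $h$ neighbors of typical degree $d$ gives an eigenvalue near $\alpha\sqrt h/\{2(d+\tau)\}$. We show that the outcome is decided by whether these two numbers are smaller than $g$.

Hubs are a known cause of outlying adjacency eigenvalues (Krivelevich and Sudakov (2003)), and small dangling trees are known to mislead the unregularized Laplacian (Zhang and Rohe (2018)). The effect of the stars above is different, because it is created by the symmetrization.

### 2.2. Algorithm

Let $A$ be the adjacency matrix, with degrees $d_i$. The parameters are $\alpha\in(0,1)$, $\tau\ge0$, and a trimming level $\Delta$, where $\Delta=\infty$ means no trimming.

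1. Obtain $\tilde A$ by deleting all edges at nodes with $d_i>\Delta$.
2. Put $\hat D=\mathrm{diag}(\tilde A\mathbf 1)+\tau I$, $\hat T=\hat D^{-1}(\tilde A+\tau\mathbf 1\mathbf 1^T/n)$, and $\hat W=(I-\alpha\hat T)^{-1}$. If $\tau=0$, isolated nodes have zero rows in $\hat T$.
3. Put $\hat G=(\hat W+\hat W^T)/2-I$, and set its diagonal to zero.
4. Take orthonormal eigenvectors for the $K$ largest eigenvalues of $\hat G$. Let $\hat\Theta$ be a global minimizer of the k-means objective for their rows.

This is the procedure of Jing et al. (2022). Every result below also holds if the diagonal is kept in step 3. The terms that come from the diagonal are then simply absent from the proofs.

## 3. Main Results

### 3.1. Model assumptions and notation

The communities are $\mathcal C_1,\dots,\mathcal C_K$, with sizes $n_k$ and membership matrix $\Theta$. Let $B\in[0,1]^{K\times K}$ be symmetric, and let $P=\Theta B\Theta^T$. The entries $A_{ij}$, for $i<j$, are independent Bernoulli$(P_{ij})$ variables, and $A_{ii}=0$. Put
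$$d=n\max_{k,l}B_{kl},\qquad d_{\min}=\min_i(P\mathbf 1)_i .$$
The loss $L(\hat\Theta,\Theta)$ is the proportion of misclassified nodes under the best relabeling. "With high probability" means with probability tending to one.

The population matrices are $P_\tau=P+\tau\mathbf 1\mathbf 1^T/n$, $D=\mathrm{diag}(P_\tau\mathbf 1)$, $T=D^{-1}P_\tau$, $W=(I-\alpha T)^{-1}$, and $G=(W+W^T)/2-I$. Since $G$ has rank at most $K$, the eigen gap of Jing et al. (2022) is
$$g=\lambda_K(G)-\lambda_{K+1}(G)=\lambda_K(G).$$
The parameters $B$, $\tau$, and $\Delta$ are nonrandom and may depend on $n$.

**Condition 1.** *$K\ge2$ and $\alpha$ are fixed, and $g^2d\to\infty$. For a constant $c_0>0$, we have $n_k\ge c_0n$, $\tau\le d/c_0$, and $d_{\min}+\tau\ge c_0d$. Either $3d\le\Delta\le d/c_0$ or $\Delta=\infty$.*

The sizes of the stars and hubs in Section 2.1 are measured by
$$\kappa=\min\Big\{\Delta,\frac{\log n}{d_{\min}}\Big\},\qquad h=\min\Big\{\Delta,\frac{\log n}{\log(e+d^{-1}\log n)}\Big\}.$$
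Define, with $\rho=\infty$ when $\tau=0$,
$$s=\max\Big\{\frac{\sqrt\kappa}{\tau},\frac{\sqrt h}{d_{\min}+\tau}\Big\},\qquad \rho=\frac{\alpha s}{2g}.$$

**Condition 2.** *$\limsup\rho<1$ and $g^2\tau\to\infty$.*

If $g^2\kappa\to\infty$, the second requirement follows from the first, because $\rho<1$ gives $g^2\tau>\alpha g\sqrt\kappa/2$. This covers all $d=o(\log n)$ when $g$ is bounded away from zero.

### 3.2. Main result

#### 3.2.1. Exponential rates above the threshold

**Theorem 1.** *Under Conditions 1 and 2, with high probability,*
$$L(\hat\Theta,\Theta)\le\exp(-c\,g^2d),$$
*where $c>0$ depends only on $K$, $\alpha$, and $c_0$. If $\Delta<\infty$ and $\tau\ge c_0d$, then Condition 2 holds automatically. In that case, for each fixed $r\ge1$ and all large $n$, the bound holds with probability at least $1-n^{-r}$, with $c$ also depending on $r$.*

**Remark 1.** The second part is the setting of Theorem 1 of Jing et al. (2022), for a fixed number of communities of comparable sizes. It holds along every sequence with $g^2d\to\infty$, with the same $c$. Hence it holds whenever $g^2d$ exceeds a large enough constant, since otherwise the counterexamples would form such a sequence.

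The constant in the exponent can be identified in the model of their Corollary 1.

**Condition 3.** *$n_k=n/K$, $B_{kk}=a/n$, and $B_{kl}=b/n$ for $k\ne l$, where $a>b\ge0$.*

In this model,
$$d=a,\qquad d_{\min}=\frac{a+(K-1)b}{K},\qquad g=\frac{\alpha\theta}{1-\alpha\theta},\qquad\text{where }\theta=\frac{a-b}{K(d_{\min}+\tau)}.$$

**Theorem 2.** *Under Conditions 1–3, with high probability,*
$$L(\hat\Theta,\Theta)\le\exp\Big\{-(1-o(1))\frac{(\sqrt a-\sqrt b)^2}{K}\Big\}.\tag{3.1}$$

**Remark 2.** For $a=o(n)$, this is the exponent of the minimax risk for communities of nearly equal size (Zhang and Zhou (2016)). The signal condition $g^2d\to\infty$ is equivalent to $(a-b)^2/a\to\infty$, which every consistent method requires. We do not assume $a\asymp b$.

#### 3.2.2. Inconsistency below the threshold

**Theorem 3.** *Assume Conditions 1 and 3, $a=o(\log n)$, and $\liminf\rho>1$. Then each of the $K$ leading unit eigenvectors $u$ of $\hat G$ satisfies $\langle u,\mathbf 1_{\mathcal C_k}-\mathbf 1_{\mathcal C_l}\rangle=o_P(\sqrt n)$ for all $k,l$. Moreover, with high probability,*
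$$L(\hat\Theta,\Theta)\ge\frac1{9K^3}.\tag{3.2}$$

For a fixed out-in ratio, the two theorems give explicit thresholds.

**Corollary 1.** *Assume Condition 3 with $K$, $\alpha$, and $b/a$ fixed, $a\to\infty$, $a=o(\log n)$, $\tau=O(a)$, and $\Delta$ as in Condition 1. Fix $\omega\in(0,1)$, and put*
$$\theta_0=\frac{a-b}{a+(K-1)b},\qquad \chi=\frac{1-\alpha\theta_0}{2\theta_0},\qquad \tau_c=\chi\sqrt\kappa,\qquad d_c=\chi\sqrt{\frac{2\log n}{\log\log n}} .$$

*(a) If $\tau\le(1-\omega)\tau_c$, then (3.2) holds, with or without trimming.*

*(b) With trimming, (3.1) holds whenever $\tau\ge(1+\omega)\tau_c$.*

*(c) Without trimming, if $d_{\min}\le(1-\omega)d_c$, then (3.2) holds for every such $\tau$.*

*(d) Without trimming, if $d_{\min}\ge(1+\omega)d_c$, then $\tau_c=o(a)$, and (3.1) holds whenever $(1+\omega)\tau_c\le\tau=o(a)$.*

**Remark 3.** Regularization therefore cannot be removed anywhere in the range $1\ll d\ll\log n$, even when the diagonal is deleted. On the other hand, with trimming, every $\tau$ from $(1+\omega)\tau_c=O(\sqrt d)$ up to order $d$ gives the same optimal exponent. This agrees with the insensitivity to $\tau$ observed by Jing et al. (2022).

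#### 3.2.3. Dense networks

**Theorem 4.** *If $\liminf d_{\min}/\log n>1$, then the first assertion of Theorem 1 and Theorem 2 hold without Condition 2. In particular, they hold for $\tau=0$ and $\Delta=\infty$.*

Under Condition 3, $d_{\min}\ge(\sqrt a-\sqrt b)^2/K$. Hence the plain SLIM classifies every node correctly, with high probability, as soon as $\liminf(\sqrt a-\sqrt b)^2/(K\log n)>1$.

## 4. Conclusion and Discussion

In the sparse balanced model, the SLIM passes from inconsistency to the minimax exponent at the single point $\rho=1$. Stars of low-degree nodes determine the regularization threshold, and hubs determine the trimming threshold.

Several questions remain. We do not treat the case $\rho\to1$, growing $K$, or degree correction. For a general block matrix, the constant in Theorem 1 is not sharp, and likelihood refinements have finer guarantees. Finally, Theorem 3 gives an error bounded away from zero, but does not show that k-means is as poor as random guessing.

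## Supplementary Material

### S1. Preliminaries

Put $\sigma=g^2d$ and $\nu=d^{-1/2}$, so that $\nu=o(g)$. For matrices, $\|\cdot\|$, $O(\cdot)$, and $o(\cdot)$ refer to the spectral norm. Row $i$ of $X$ is $X_i$, with length $|X_i|$. For a diagonal matrix, a single subscript denotes a diagonal entry. The coordinate projection onto a set $S$ is $I_S$. We pass to subsequences when distinguishing cases.

Let $\Pi$ project onto the vectors that are constant on communities. The matrix $T$ is stochastic with entries $O(1/n)$. Hence $W-I=\Pi(W-I)\Pi$ has entries $O(1/n)$, $\|W\|\le C$, $g\le C$, and $d\to\infty$. Write $GV=V\Lambda$, where $V^TV=nI_K$ and $\Lambda\succeq gI_K$ is diagonal. Then $VV^T=n\Pi$. The rows of $V$ take $K$ bounded values $v_k$, with $\langle v_k,v_l\rangle=(n/n_k)1\{k=l\}$.

We use the Davis–Kahan theorem in the following form. If $\Pi_1,\Pi_2$ are leading rank-$K$ eigenprojections of symmetric matrices $G_1,G_2$, and $\lambda_K(G_2)-\lambda_{K+1}(G_1)\ge cg$, then
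$$\|\Pi_1-\Pi_2\|\le\|(G_1-G_2)\Pi_2\|/(cg).\tag{S.1}$$
We also use Theorem 2.1 of Le, Levina and Vershynin (2017). It states that, for $r\ge1$, the following holds with probability at least $1-n^{-r}$. If edges incident to any set of at most $10n/d$ nodes are deleted, and the resulting matrix $A'$ has maximal degree $d'$, then $\|A'-\mathbb EA\|\le Cr^{3/2}(\sqrt d+\sqrt{d'})$.

Fix a small $\delta>0$, and then $\epsilon>0$ small in terms of $\delta$ and $c_0$. Constants in S1–S3 may depend on these and on $\limsup\rho$. Put $d_\tau=\min(d,d_{\min}+\tau)$. Let $t\to\infty$ satisfy $t=O(\sigma)$ and $t\le(1-2\delta)d_\tau$, and put $m=\lceil ne^{-t}\rceil$.

Let $\Delta_0=\Delta$ if $\Delta<\infty$, and $\Delta_0=3d$ otherwise. Define
$$\mathcal H=\{i:d_i>\Delta_0\},\qquad \mathcal L=\{i:\hat D_i<\epsilon d\},\qquad F=\mathcal H\cup\mathcal L .$$
Let $Z$ consist of $F$ and its neighbors in $A$. For any set $S$, put $E^S=I_{S^c}(A-P)I_{S^c}$.

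**Lemma 1.** *With high probability, $|Z|\le d^{-4}ne^{-(1-2\delta)d_\tau}$, and*
$$|Z|\le m/d^4,\qquad\|E^F\|\le C\sqrt d.\tag{S.2}$$
*If $\tau\ge c_0d$ and $t\le d/(200r)$, then (S.2) holds with probability $1-O(n^{-r})$.*

*Proof.* Every node of $Z$ is within distance two of a node $i$ with $d_i>3d$ or $d_i+\tau<\epsilon d$. Conditioning on the presence of a given path from $i$ changes $d_i$ by at most one. Chernoff's bounds give the two events conditional probabilities at most $e^{-d}$ and $\exp\{1-d_{\min}-\tau+\epsilon d\log(e^2/\epsilon)\}$. Thus $\mathbb E|Z|\le6nd^2e^{-(1-\delta)d_\tau}$, and Markov's inequality applies. The bound on $E^F$ follows from the cited theorem, on deleting the edges at $F$ and taking a principal submatrix.

If $\tau\ge c_0d$, then $\mathcal L=\emptyset$ and $|Z|\le2\sum_{i\in\mathcal H}d_i$. If this sum equals $y>0$, then $y>3d$, and some set of at most $y/(3d)$ nodes has degree sum $y$. For a fixed set, this has probability at most $e^{-y/5}$. When $y\ge y_0:=ne^{-d/(100r)}$, there are at most $e^{y/10}$ such sets. Summing over $y\ge\max(y_0,3d)\ge10r\log n$ proves the last claim. ∎

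Let $D'$ be diagonal, with $D'_i=\hat D_i$ for $i\notin F$ and $D_i'=D_i$ for $i\in F$. Then
$$\hat T=N+D'^{-1}(P_\tau+E^F)+R,\qquad N=\hat D^{-1}(\tilde A-I_{F^c}AI_{F^c}).\tag{S.3}$$
Here $N$ has zero diagonal and is supported on $Z\times Z$. The remainder $R$ has entries $O(1/n)$, supported on the rows and columns in $F$, so $\|R\|_F\le C\sqrt{|Z|/n}$.

The vector $D'\mathbf 1-D\mathbf 1-E^F\mathbf 1$ vanishes on $F$ and equals $(\tilde A-P)\mathbf 1_F$ off $F$. Therefore
$$\|D'\mathbf 1-D\mathbf 1-E^F\mathbf 1\|\le Cd\sqrt{|Z|}.\tag{S.4}$$
On the event (S.2), it follows that
$$\|D'-D\|_F\le C\sqrt{nd},\qquad \hat T=T+N+O(\nu).\tag{S.5}$$

### S2. The spectrum of the SLIM

Put $\ell=d^{-1}\log n$. Let $\kappa_0$ and $h_0$ be the values of $\kappa$ and $h$ at $\Delta=\infty$. Call $j$ *atypical* if $d_j\notin[d_{\min}-\epsilon d,3d]$. Let $p_i$ be the number of neighbors $j$ of $i$ with $d_j+\tau<2\epsilon d$. These neighbors are atypical.

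**Lemma 2.** *If $d=O(\log n)$, then with high probability all degrees are $O(\log n)$, and:*

*(a) every set of $q\le n/d^4$ nodes spans at most $3q/2$ edges;*

*(b) every ball of radius two contains at most $C\ell$ atypical nodes;*

*(c) if $d=o(\log n)$, then $d_i/h_0+p_i/\kappa_0\le1+2\delta$ for all $i$.*

*Proof.* The degree bound follows from Chernoff's inequality. The probability that (a) fails is at most
$$\sum_q(en/q)^q(qd/n)^{3q/2}\le\sum_q(e/\sqrt d)^q=o(1).$$

For (b), suppose a ball contains $2q$ atypical nodes. Then $q$ of them are of the same kind, high or low, and lie in a tree with at most $2q+1$ nodes. The expected number of trees of this size with $q$ marked nodes is at most $n(Cd)^{2q+1}$. Count the edges from the marked nodes to nodes outside the tree. This count is independent of the presence of the tree. It must be less than $q(d_{\min}-\epsilon d)$ or, by (a), more than $q(3d-9)$. Either event has probability at most $e^{-cqd}$. Take $q=\lceil C\ell\rceil$.

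For (c), note that $p_i>0$ requires $\tau<2\epsilon d$, and hence $d_{\min}\ge c_0d/2$. Choose the $r\le C\log n$ neighbors of $i$, and then $p$ of them that have at most $2\epsilon d$ edges leaving these $r+1$ nodes. For any $\beta$,
$$\mathbb P(d_i=r,\ p_i=p)\le\frac{(2d)^r}{r!}e^{-(1-\delta)pd_{\min}}\le\exp\{2de^\beta-\beta r-(1-\delta)pd_{\min}\}.$$
With $\beta=(1-\delta)\log(e+\ell)$, the right side is $n^{o(1)-(1-\delta)(r/h_0+p/\kappa_0)}$. A union bound over $i,r,p$ proves (c). ∎

**Lemma 3.** *Under Conditions 1 and 2, with high probability,*
$$\|N\|^2\le(1+3\delta)s^2+o(g^2),\qquad\|N^2\|=o(g^2).$$

*Proof.* If $d\ge(2/c_0)\log n$, Lemma 1 gives $Z=\emptyset$ and $N=0$. We may thus assume the conclusions of Lemmas 1 and 2. Recall that $s\le Cg$ and $1/\tau=o(g^2)$.

*Step 1: column norms.* Put $c_i^2=\sum_j\tilde A_{ij}\hat D_j^{-2}$, $\hat s=\max_ic_i$, and $\tilde p_i=\sum_{j\in\mathcal L}\tilde A_{ij}$. We show that
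$$\hat s^2\le(1+3\delta)s^2+o(g^2),\qquad \max_i\tilde p_i\le Cg^2\tau^2,\qquad \ell=o(g^2d^2)\ \text{ if }\Delta=\infty.\tag{S.6}$$
A node counted by $\tilde p_i$ but not by $p_i$ lies outside $\mathcal H$ and has more than $\epsilon d$ neighbors in $\mathcal H$. If there are $q$ such nodes, parts (a) and (b) give $\epsilon dq\le\frac32(q+C\ell)$. Hence $\tilde p_i\le p_i+o(\ell)$.

If $d\asymp\log n$, then $\ell\le C$, $\tilde p_i\le C$, and $d_i\le Cd$. Thus $c_i^2\le C/\tau^2+C/d=o(g^2)$, and (S.6) holds.

If $d=o(\log n)$, part (c) gives $\tilde p_i\le(1+3\delta)\kappa\le(1+3\delta)s^2\tau^2$. With trimming, $c_i^2\le\tilde p_i/\tau^2+C/d$, which suffices. Without trimming, $d\ell/\log(e+\ell)=h\le Cg^2d^2$, so $\ell\le Cg^2d\log d$. Separating the atypical neighbors from the rest gives
$$c_i^2\le\frac{p_i}{\tau^2}+\frac{C\ell}{d^2}+\frac{d_i}{(d_{\min}+\tau-\epsilon d)^2}.$$
Now (S.6) follows from (c), because $\epsilon$ is small.

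*Step 2: the norm of $N$.* By Hall's theorem, a multigraph in which every $q$ nodes span at most $kq$ edges has an orientation with out-degrees at most $k$. By (a), applied to subsets of $Z$, we can write $\tilde A-I_{F^c}AI_{F^c}=\vec A+\vec A^T$, where $\vec A$ has at most two ones in each row. A splitting of this type is also central in Le, Levina and Vershynin (2017). Put $N_1=\hat D^{-1}\vec A$. By the Cauchy–Schwarz inequality,
$$\|N-N_1\|^2\le2\max_i\frac{(\tilde A\mathbf 1)_i}{\hat D_i^2}\le\frac2\tau=o(g^2),\qquad \|I_SN_1I_{S'}\|^2\le2\max_{i\in S'}\sum_{j\in S}\frac{\tilde A_{ij}}{\hat D_j^2}.\tag{S.7}$$

The diagonal entries of $N_1^TN_1$ are at most $\hat s^2$. Its off-diagonal part is the matrix of a weighted multigraph, with an edge $ii'$ of weight $\hat D_j^{-2}$ for each node $j$ whose out-neighbors are $i$ and $i'$. Suppose $q$ nodes span $q'$ of these edges. Together with the corresponding nodes $j$, they span at least $2q'$ edges of $A$. Hence $2q'\le\frac32(q+q')$, that is, $q'\le3q$.

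Orient this multigraph with out-degrees at most three. The oriented matrix has row sums at most $3/\tau^2$ and column sums at most $\hat s^2$, so its norm is at most $\sqrt3\hat s/\tau$. Thus $\|N_1\|^2\le\hat s^2+4\hat s/\tau$, which proves the first claim.

*Step 3: the norm of $N^2$.* Put $\eta=\{g^2\min(\tau,d)\}^{-1/4}=o(1)$ and $\mathcal J=\{j:c_j>\eta g\}$. By (S.7), $\|N_1I_{\mathcal J^c}\|=o(g)$. It remains to show that $\|I_{\mathcal J}N_1\|=o(g)$, for which it suffices that $\sum_{j\in\mathcal J}\tilde A_{ij}\hat D_j^{-2}=o(g^2)$, uniformly in $i$.

For $j\in\mathcal J$, we have $\hat D_j\ge\tau^2c_j^2\ge\tau/\eta^2$. So the nodes of $\mathcal J\cap\mathcal L$ contribute at most $\eta^4\tilde p_i/\tau^2=o(g^2)$. Each other node contributes $O(d^{-2})$, which is enough if $(\tilde A\mathbf 1)_i\le\Delta_0$.

Otherwise, $\Delta=\infty$ and $i\notin\mathcal L$. Every $j\in\mathcal J\setminus F$ has a neighbor in $\mathcal L$, since without one $c_j^2\le C/d<\eta^2g^2$. If $i$ has $q$ such neighbors $j$, parts (a) and (b) give $2q\le\frac32(1+q+C\ell)$. Also, $i$ has at most $C\ell$ neighbors in $\mathcal H$. The total contribution is $O(\ell/d^2)=o(g^2)$. ∎

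**Proposition 1.** *Suppose that (S.2) holds, and that either $N=0$, or the bounds of Lemma 3 hold with $(1+3\delta)\limsup\rho^2<1$. Then $\|\hat W-W\|\le Cg$, $\lambda_{K+1}(\hat G)\le(1-c)g$, and*
$$\|\Pi(\hat W-W)\|+\|(\hat W-W)\Pi\|+\max_i|\hat W_{ii}-1|=o(g).$$

*Proof.* Since $\|\Pi I_Z\|\le C\sqrt{|Z|/n}$, both $\Pi N$ and $N\Pi$ are $o(g)$. By (S.5),
$$(I-\alpha\hat T)(W+\alpha N)=I-\alpha^2TN-\alpha N(W-I)-\alpha^2N^2+O(\nu)=I+o(g).$$
Hence $\hat W=W+\alpha N+o(g)$. This gives all claims except the one on $\lambda_{K+1}$, and shows that $\hat G=G+\frac\alpha2(N+N^T)+o(g)$.

Comparing the two Gram matrices of $[N,N^T]$ gives $\|NN^T+N^TN\|\le\|N\|^2+\|N^2\|$, an inequality of Kittaneh (2003). Thus $\|N+N^T\|^2\le\|N\|^2+3\|N^2\|$. Weyl's inequality completes the proof. ∎

### S3. A row-wise expansion of the eigenvectors

We adapt the leave-one-out method of Abbe et al. (2020), and treat large coordinates separately, as in Zhang (2024). Here we leave out a whole set of nodes that contains $Z$. This removes $N$, whose norm is not small compared with the gap.

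For a matrix $X$ with $n$ rows, put $\|X\|_{(m)}=m^{-1/2}\max_{|S|=m}\|I_SX\|_F$. Rows other than the $m$ longest have length at most $\|X\|_{(m)}$, and fewer than $m/4$ rows are longer than $2\|X\|_{(m)}$. For diagonal $\Gamma$, the first fact gives
$$\|\Gamma X\|_F\le(\|\Gamma\|_F+\sqrt m\|\Gamma\|)\|X\|_{(m)}.\tag{S.8}$$

**Lemma 4.** *For each set $S$ with $|S|\le4m$, let $w=w^S\in\mathbb R^n$ be a function of $E^S$. Let $y\ge t$. On the event (S.2), outside an event of probability $e^{-my}$, every such $S\supset F$ satisfies*
$$\|(E^F-E^S)w\|\le C\sqrt{dm}\,(1+\|w\|_{(m)})\Big\{1+\sqrt{\frac{y}{\log(e+n/\|w\|^2)}}\Big\}.$$
*Here $C$ depends only on $c_0$ and the constant in (S.2).*

*Proof.* The coordinates of $w$ in $S$, together with its $m$ largest coordinates, have norm at most $3\sqrt m\|w\|_{(m)}$. Their contribution is bounded by (S.2). Let $w'$ be the rest of $w$, divided by $1+\|w\|_{(m)}$. Its entries lie in $[-1,1]$.

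The vector $(E^F-E^S)w'$ is supported on $S\setminus F$, where its entries are $\zeta_i=\sum_{j\notin S}(A_{ij}-P_{ij})w_j'$. On $S\setminus F$, we have $|\zeta_i|\le x_0:=\Delta_0+d$.

Fix $S$ and condition on $E^S$. The variables $\zeta_i$, for $i\in S$, are independent, with variances at most $\eta d$, where $\eta=\min(1,\|w\|^2/n)$. Bennett's inequality and concavity of the logarithm give, for $x\le x_0$,
$$\mathbb P(|\zeta_i|>x)\le2\exp\Big\{-\frac x2\log\Big(1+\frac{x}{\eta d}\Big)\Big\}\le2e^{-x^2/v},\qquad v=\frac{Cd}{\log(e+n/\|w\|^2)} .$$
Hence $\mathbb E\exp\{\min(\zeta_i^2,x_0^2)/(2v)\}\le3$. By Markov's inequality, $\sum_{i\in S}\min(\zeta_i^2,x_0^2)\le30vmy$, except with probability $3^{4m}e^{-15my}$. There are at most $e^{4m(t+1)}$ sets $S$, so a union bound finishes the proof. ∎

Let $\hat\Pi$ be the leading rank-$K$ eigenprojection of $\hat G$. Proposition 1 and (S.1) give $\hat\Pi-\Pi=o(1)$. Define
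$$U=\hat\Pi V(V^T\hat\Pi V/n)^{-1}.\tag{S.9}$$
Then $\Pi U=V$ and $U-V=o(\sqrt n)$. Also, $\hat GU=U\hat\Lambda$, where $\hat\Lambda=V^T\hat GU/n=\Lambda+o(g)$. Write $A_\tau=A+\tau\mathbf 1\mathbf 1^T/n$.

**Proposition 2.** *In the setting of Proposition 1, outside an event of probability $Ce^{-m\sigma}$, all but fewer than $3m/4$ nodes $i$ satisfy $i\notin Z$, $|U_i|\le C$, and, uniformly,*
$$U_i\Lambda=\frac\alpha2\Big\{\frac{(A_\tau WV)_i}{d_i+\tau}+(A_\tau D^{-1}W^TV)_i\Big\}+o(g).\tag{S.10}$$

*Proof.* All estimates below are uniform in $S$.

*Step 1: the sets left out.* Put $\eta=C(\nu+m/n)=o(1)$, with $C$ large. Call $S$ *admissible* if $Z\subset S$, $|S|\le4m$, and each node outside $S$ has at most $\eta d$ neighbors in $S$.

Every set $S_0$ of size $m$ is contained in an admissible set. Start from $S_0\cup Z$ and add violating nodes one at a time, as in the core construction of Alon and Kahale (1997). The added nodes lie outside $Z$. After $2m$ additions, the set would span more than $2m\eta d$ edges that avoid $F$. This contradicts $\mathbf 1_S^T(P+E^F)\mathbf 1_S\le Cm(md/n+\sqrt d)$.

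*Step 2: the comparison matrices.* Put
$$D_i^S=\max\{D_i+(E^S\mathbf 1)_i,\ \epsilon d\},\qquad T^S=(D^S)^{-1}(P_\tau+E^S).$$
Define $W^S,G^S,\Pi^S,U^S$ from $T^S$ as $\hat W,\hat G,\hat\Pi,U$ were defined from $\hat T$. Put $X^S=W^SU^S$, $Y^S=(W^S)^TU^S$, and
$$\Xi^S=\big[U^S,\ g^{-1}(W^S-W)U^S,\ g^{-1}(W^S-W)^TU^S\big],$$
$$\Omega^S=\big[X^S-WV,\ d\{(D^S)^{-1}Y^S-D^{-1}W^TV\}\big].$$
These are functions of $E^S$, and are set to zero when undefined. Define $X,Y,\Xi,\Omega$ in the same way from $\hat W$, $U$, and $D'$. Let $\phi_S=1+\|\Xi^S\|_{(m)}$ and $\phi=1+\|\Xi\|_{(m)}$.

Let $S$ be admissible. By (S.2), $\|D^S-D\|_F\le C\sqrt{nd}$, and $T^S-T$, $W^S-W$, and $G^S-G$ are $O(\nu)$. Hence $U^S-V=o(\sqrt n)$. Moreover,
$$X^S=U^S+(W-I)V+(W^S-W)U^S,\tag{S.11}$$
and $Y^S$ satisfies the transposed analogue. Thus $\Omega^S=o(\sqrt n)$ and $\|\Omega^S\|_{(m)}\le C\phi_S$. Lemma 4, with $y=t+\sigma$, gives
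$$\|(E^F-E^S)\Omega^S\|=o(gd\sqrt m)\phi_S,\qquad\|(E^F-E^S)[\mathbf 1,WV,dD^{-1}W^TV]\|\le Cgd\sqrt m.\tag{S.12}$$
The rest of the proof is deterministic.

For $i\in S$, row $i$ of $T^S-T$ vanishes, and column $i$ has length $O(\nu/\sqrt n)$. The rows and columns of $W-I$ have length $O(n^{-1/2})$, and
$$W^S-W=\alpha W(T^S-T)W^S=\alpha W^S(T^S-T)W.$$
Hence row $i$ and column $i$ of $W^S-W$ have length $O(\nu/\sqrt n)$. Row $i$ of the equation $G^SU^S=U^S\{\Lambda+O(\nu)\}$ now gives $(U_i^S-V_i)\Lambda=O(\nu)(1+|U_i^S|)$. Since $\nu=o(g)$,
$$|\Xi_i^S|+|X_i^S|+|Y_i^S|\le C\qquad\text{for }i\in S.\tag{S.13}$$

*Step 3: the residual.* Put $\Gamma=D'^{-1}D^S-I$. By (S.3),
$$Q:=\hat T-T^S=N+R+D'^{-1}(E^F-E^S)+\Gamma T^S.$$
Since $D'_i\ge\epsilon d$, we have $|D_i^S-D_i'|\le|D_i+(E^S\mathbf 1)_i-D_i'|$. Off $S$, the vector $(E^F-E^S)\mathbf 1$ equals $E^F\mathbf 1_S$. So (S.2), (S.4), (S.12), and admissibility give
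$$\|\Gamma\|_F\le Cg\sqrt m,\qquad\|\Gamma I_{S^c}\|_F\le C\nu\sqrt m,\qquad\|\Gamma I_{S^c}\|=o(1).$$
Let $\psi$ denote any quantity of the form $\sqrt m\{C+o(1)\phi_S\}$. Using (S.13) on $S$ and (S.8) off $S$, we get $\|\Gamma\Xi^S\|+\|\Gamma Y^S\|\le\psi$. We claim that
$$\|QX^S\|+\|Q^TY^S\|\le g\psi.\tag{S.14}$$
The terms of $Q$ are bounded as follows.

- The terms $N$ and $R$ contribute at most $C\sqrt{|Z|}\le g\sqrt m$. For $N$, use (S.13) and $Z\subset S$.
- The term $D'^{-1}(E^F-E^S)X^S$ is bounded by (S.12). For the transpose, write $D'^{-1}=(D^S)^{-1}(I+\Gamma)$. Then (S.12) bounds the first part, and the second is at most $C\nu\|\Gamma Y^S\|$.
- We have $\alpha T^SX^S=X^S-U^S$. So (S.11) gives $\|\Gamma T^SX^S\|\le C\|\Gamma\|_F+Cg\|\Gamma\Xi^S\|$.
- Finally, $\|(T^S)^T\Gamma Y^S\|\le C\nu\|\Gamma Y^S\|+\|T^T\Gamma\|_F\|Y^S\|$. The last product is at most $C\|\Gamma\|_F$.

This proves (S.14). The resolvent identities
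$$(\hat W-W^S)U^S=\alpha\hat WQX^S,\qquad(\hat W-W^S)^TU^S=\alpha\hat W^TQ^TY^S$$
show that both left sides have norm at most $g\psi$.

We next account for the diagonal. The ranks of $N$ and $E^F-E^S$ are at most $|Z|$ and $8m$, and the rows of $T^S$ have length $O(\nu)$. Hence $\|\hat W-W^S\|_F\le C\|Q\|_F\le C\nu\sqrt m$. The diagonal entries of $\hat W-W^S$ are $o(g)$, by Proposition 1. By (S.8), $\|\mathrm{diag}(\hat W-W^S)U^S\|\le g\psi$. Therefore $\|(\hat G-G^S)U^S\|\le g\psi$.

*Step 4: closing the estimate.* The singular values of $U^S$ are at least $\sqrt n$, and $\lambda_K(G^S)\ge g-C\nu$. So (S.1) gives $\|\hat\Pi-\Pi^S\|\le\psi/\sqrt n$, and (S.9) gives $\|U-U^S\|\le\psi$. Since $\|\hat W-W\|\le Cg$,
$$\|\Xi-\Xi^S\|_F\le\sqrt m\{C+o(1)\phi_S\}.$$
It follows that $\phi_S\le2\phi+C$. Now choose $S$ to contain the $m$ longest rows of $\Xi$. By (S.13), $\phi\le C+o(1)\phi$. Thus $\phi\le C$. Consequently, $\phi_S\le C$ and $\|\Omega-\Omega^S\|\le C\sqrt m$ for every admissible $S$.

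*Step 5: linearization.* Since $I_SE^S=0$, (S.2) and (S.12) give
$$\|I_SE^F\Omega\|\le C\sqrt{dm}+\|(E^F-E^S)\Omega^S\|=o(gd\sqrt m).$$
By Step 1, $\|E^F\Omega\|_{(m)}=o(gd)$.

Next, $\Pi(X-WV)=\Pi(\hat W-W)U=o(g\sqrt n)$, and similarly for $Y$. The matrix $D$ commutes with $\Pi$, and (S.5) gives $d\|\Pi(D'^{-1}-D^{-1})\|\le C\nu$. Hence $\Pi\Omega=o(g\sqrt n)$, and every row of $P_\tau\Omega$ is $o(gd)$.

Thus all but fewer than $3m/4$ nodes satisfy $i\notin Z$, $|U_i|\le C$, and $|\{(P_\tau+E^F)\Omega\}_i|=o(gd)$. For such a node, $\hat GU=U\hat\Lambda$ gives
$$U_i\Lambda=\tfrac\alpha2(\hat TX+\hat T^TY)_i+o(g).$$
Insert (S.3). Row $i$ and column $i$ of $N$ vanish, and those of $R$ have length $O(\sqrt{|Z|}/n)$. Also, $D_i'=d_i+\tau$, and row $i$ of $P_\tau+E^F$ equals row $i$ of $A_\tau+PI_F$. The terms with $R$, $PI_F$, and $\Omega$ are $o(g)$, which leaves (S.10). ∎

### S4. Proofs of Theorems 1, 2, and 4

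Up to scaling and rotation, k-means is applied to $U(U^TU/n)^{-1/2}=U\{I+o(1)\}$. The true partition has cost $o(n)$. Hence each $v_k$ is within $o(1)$ of an optimal center. The $v_k$ are separated, so this matches centers to communities. Consequently, for any fixed $\delta_1>0$ and large $n$, a node $i\in\mathcal C_k$ with $|U_i|\le C$ is classified correctly if
$$|U_i-v_l|^2-|U_i-v_k|^2\ge\delta_1\qquad\text{for all }l\ne k.\tag{S.15}$$
Let $\xi_i=(A\Theta)_i$ be the vector of edge counts from $i$ to the communities.

*Proof of Theorem 1.* Take $t=c\sigma$, where $c\le c'$ are small constants. Apply Lemma 4 to the columns of $\Theta$, with $y=c'\sigma$. It gives $\|E^F\Theta\|_{(m)}\le C\sqrt{c'}gd$. Hence all but fewer than $m$ nodes satisfy both the conclusion of Proposition 2 and $|\xi_i-(P\Theta)_i|\le C\sqrt{c'}gd$.

The main term of (S.10) is a function of $\xi_i$. It equals $V_i\Lambda$ at $\xi_i=(P\Theta)_i$, and its derivative is $O(1/d)$ in the range just given. Thus $|U_i-V_i|\le C\sqrt{c'}+o(1)\le1/4$, for a suitable $c'$ depending only on $K$, $\alpha$, $c_0$, and the constant in (S.2). This implies (S.15). At most $m-1\le ne^{-c\sigma}$ nodes are misclassified.

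If $\Delta<\infty$ and $\tau\ge c_0d$, then $s=O(\nu)$, so Condition 2 holds. Moreover, $N=0$, so Lemmas 2 and 3 are not needed. By Lemma 1, the failure probability is $O(n^{-r-1}+e^{-c'm\sigma})$ when $c$ is small enough. If also $c\le c'/(2r+2)$, then either $c'\sigma\ge(r+1)\log n$ or $m\ge\sqrt n$. The failure probability is therefore $O(n^{-r-1})$. ∎

*Proof of Theorem 2.* Put $J=(\sqrt a-\sqrt b)^2/K$. Then $J\asymp\sigma$ and $J\le d_{\min}$, so we may take $t=(1-2\delta)J$.

The matrix $T$ is symmetric. Choose $V=[\mathbf 1,V']$, with $TV'=\theta V'$. The vector $v_k-v_l$ has first coordinate zero, so (S.10) gives
$$\langle U_i,v_k-v_l\rangle=\frac K{2\theta}\Big(\frac1{d_i+\tau}+\frac1{d_{\min}+\tau}\Big)(\xi_{ik}-\xi_{il})+o(1).$$
The coefficient is at least $K^2/\{2(a-b)\}$, and $|v_k|=|v_l|$. Thus (S.15) holds if $\xi_{ik}-\xi_{il}>\delta(a-b)$ for all $l\neq k$.

Put $b'=\max(b,\delta a)$ and $\lambda=\frac12\log(a/b')$. For $i\in\mathcal C_k$, Chernoff's bound gives
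$$\mathbb P\{\xi_{ik}-\xi_{il}\le\delta(a-b)\}\le\exp\{1+\lambda\delta(a-b)-(\sqrt a-\sqrt{b'})^2/K\}.$$
Here $\lambda(a-b)\le CJ\log(e/\delta)$ and $(\sqrt a-\sqrt{b'})^2/K\ge(1-\sqrt\delta)^2J$. So the probability is at most $e^{-(1-\delta')J}$, where $\delta'\to0$ as $\delta\to0$. By Markov's inequality, with high probability,
$$L(\hat\Theta,\Theta)\le e^{-(1-2\delta)J}+e^{-(1-2\delta')J}.$$
Since $\delta$ is arbitrary, (3.1) follows. ∎

*Proof of Theorem 4.* For small $\delta$, Lemma 1 gives $Z=\emptyset$ with high probability, so $N=0$. Condition 2 was used only to bound $N$. ∎

### S5. Proof of Theorem 3

*Step 1: weighted bounds.* Put $\eta=(1-\alpha)/2$ and $\mu_i=\hat D_i+\eta1\{(\tilde A\mathbf 1)_i=0\}$. Then $\hat T\mathbf 1\le\mathbf 1$ and $\mu^T\hat T\le(1+\eta)\mu^T$. So $\hat T$, and its adjoint with respect to $\mu$, have norm at most $1+\eta<1/\alpha$ on each space $L^p(\mu)$. Hence $\hat W$ and its adjoint are bounded on these spaces. In particular, with $\hat d=\max_id_i$,
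$$\hat W\text{ has row sums at most }C\text{ and column sums at most }C(\hat d+d).\tag{S.16}$$
Each fixed moment of $\hat d/\log n$ is bounded.

*Step 2: outlying eigenvalues.* Along a subsequence, one of the following cases holds for some $c>0$.

(i) $\alpha\sqrt h\ge2(1+c)g(d_{\min}+\tau)$. Then $h\gg d$, so $\Delta=\infty$. Put $r=\lfloor(1-\delta)h\rfloor$ and $x=(1+\delta)d_{\min}$.

(ii) Case (i) fails and $\alpha\sqrt\kappa\ge2(1+c)g\tau$. Then $h=O(d^2)$, which implies $\kappa=O(d^2)$. Put $r=\lfloor(1-\delta)\kappa\rfloor$ and $x=1$.

In both cases, $r\to\infty$ and $r>x$. For small $\delta$, we have $\alpha\sqrt r/\{2(x+\tau)\}\ge(1+c/2)g$. In case (ii) with bounded $\tau$, this holds because the left side diverges.

Call a node *good* if it has exactly $r$ neighbors, each of degree at most $x$. It forms a star with these neighbors, and trimming does not affect this star. A node has degree $r$ with probability at least $(c'd/r)^re^{-2d}$. Given its neighbors, the constraints on their degrees are decreasing events. By Harris's inequality, they hold jointly with probability at least $2^{-r}$ in case (i), and $e^{-(1+o(1))rd_{\min}}$ in case (ii). In both cases, the number $\mathcal N$ of good nodes satisfies $\mathbb E\mathcal N\ge n^{\delta-o(1)}$.

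Each node belongs to at most $x+1$ good stars. Resampling one pair of nodes destroys a good star only if the pair meets the star and changes its state. The one-sided Efron–Stein inequality therefore gives
$$\mathrm{Var}\,\mathcal N\le2(x+1)\{rx+(r+1)d\}\,\mathbb E\mathcal N\le C(\log n)^3\,\mathbb E\mathcal N.$$
Each good star meets at most $(r+1)(x+1)$ others. Hence, with high probability, there are $n^{\delta/2}$ disjoint good stars.

To each of these, attach the unit vector $f$ equal to $2^{-1/2}$ at the center and $(2r)^{-1/2}$ at the neighbors. The entries of $\hat G$ are nonnegative, and $\hat G_{ij}\ge\alpha\hat T_{ji}/2$ for $i\ne j$. Thus
$$f^T\hat Gf\ge\frac{\alpha\sqrt r}{2(x+\tau)}\ge(1+c/2)g.$$
By (S.16), each $f$ has $f^T\hat Gf'>n^{-\delta/4}$ for at most $n^{\delta/3}$ of the other vectors $f'$. We can thus choose $K$ of these orthonormal vectors with all cross terms at most $n^{-\delta/4}=o(g)$. It follows that
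$$\lambda_K(\hat G)\ge(1+c/3)g.\tag{S.17}$$

*Step 3: contrasts are approximate eigenvectors.* Let $z=\mathbf 1_{\mathcal C_k}-\mathbf 1_{\mathcal C_l}$, $\zeta=\hat Gz-gz$, and $|w|_p=(n^{-1}\sum_i|w_i|^p)^{1/p}$. We show that
$$|\zeta|_4=O_P(\nu),\qquad\langle\mathbf 1,\zeta\rangle=O_P\{\sqrt n(\log n)^3\}.\tag{S.18}$$

Put $\bar D=d_{\min}+\tau$. A given node is affected by trimming, or has degree below $d_{\min}/2$, with probability $O(e^{-c'd})$. The same bound holds for the event that it has such a neighbor. Binomial moment bounds then give, for each fixed $p$,
$$|\mu/d|_p+|d/\mu|_p=O_P(1),\qquad|\hat D\mathbf 1-\bar D\mathbf 1|_p+|\tilde Az-\theta\bar Dz|_p=O_P(\sqrt d).$$
By Step 1 and two applications of Hölder's inequality, $\hat W$, $\hat W^T$, and $\hat T^T$ have norm $O_P(1)$ from $|\cdot|_{4p}$ to $|\cdot|_p$.

The entries of $\hat Tz-\theta z$ are bounded. They equal those of $\hat D^{-1}(\tilde Az-\theta\hat Dz)$ wherever $\hat D_i>0$. Also,
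$$\hat T^Tz-\theta z=(\tilde Az/\bar D-\theta z)+\hat T^T(I-\hat D/\bar D)z.$$
Both vectors are therefore $O_P(\nu)$ in every norm $|\cdot|_p$. Since $1+g=(1-\alpha\theta)^{-1}$,
$$\hat Wz-(1+g)z=\alpha(1+g)\hat W(\hat Tz-\theta z),$$
and the same identity holds for the transposes. Finally, $0\le\hat W_{ii}-1\le C\max_j\hat T_{ji}$. This is always bounded, and is $O(1/d)$ except with probability $O(e^{-c'd})$. The first bound in (S.18) follows.

Exchanging communities $k$ and $l$ preserves the law of $A$ and reverses the sign of $\langle\mathbf 1,\zeta\rangle=\mathbf 1^T\hat Gz$. So this variable has mean zero. Changing one edge alters at most $2(\hat d+2)$ rows of $\hat T$. By the resolvent identity and (S.16), the absolute changes of the entries of $\hat W$ sum to at most $C(\hat d+d)^2$. The Efron–Stein inequality bounds the variance by $Cnd(\log n)^4$, which gives the second bound.

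*Step 4: the failure of k-means.* For each of the $K$ leading unit eigenvectors $u$, let $u^\circ=u-\bar u\mathbf 1$ be its centered version. Put
$$\beta=\max_u\max_{S\ne\emptyset}|S|^{-1/2}\Big|\sum_{i\in S}u_i^\circ\Big|\le1.$$
Among the $j$ entries of $u^\circ$ of largest modulus, at least half have the same sign. So the $j$th largest modulus is at most $\beta\sqrt{2/j}$. This gives $|u^\circ|_{4/3}\le C\beta/\sqrt n$. Since $\sum_u\|u^\circ\|^2\ge K-1$, it also gives $\beta\ge c'/\sqrt{\log n}$.

If $u$ has eigenvalue $\lambda$, then $(\lambda-g)\langle u,z\rangle=\langle u,\zeta\rangle$. By (S.17) and (S.18),
$$|\langle u,z\rangle|\le\frac Cg\Big\{n|u^\circ|_{4/3}|\zeta|_4+\frac{|\langle\mathbf 1,\zeta\rangle|}{\sqrt n}\Big\}=o_P(\beta\sqrt n).$$
This proves the first assertion. Averaging over $l$ gives $\sum_{i\in\mathcal C_k}u_i^\circ=o_P(\beta\sqrt n)$.

The k-means partition $\hat{\mathcal C}_1,\dots,\hat{\mathcal C}_K$ maximizes
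$$\sum_u\sum_k|\hat{\mathcal C}_k|^{-1}\Big(\sum_{i\in\hat{\mathcal C}_k}u_i^\circ\Big)^2.$$
The maximum is at least $\beta^2$, as is seen by refining the partition $\{S,S^c\}$ for a set $S$ that attains $\beta$.

Suppose that $L=L(\hat\Theta,\Theta)\le1/(9K^3)$. After relabeling, $|\hat{\mathcal C}_k|\ge n/(2K)$, and $\hat{\mathcal C}_k$ arises from $\mathcal C_k$ by adding at most $Ln$ nodes and removing at most $Ln$ nodes. Hence
$$\Big|\sum_{i\in\hat{\mathcal C}_k}u_i^\circ\Big|\le\{2\sqrt L+o_P(1)\}\beta\sqrt n.$$
The objective is then at most $\{8K^3L+o_P(1)\}\beta^2\le\{8/9+o_P(1)\}\beta^2$. With high probability, this is a contradiction. ∎

### S6. Proof of Corollary 1

Here $g\asymp1$ and $\kappa\to\infty$. So Condition 1 holds, and Condition 2 reduces to $\limsup\rho<1$. Since $\theta=\theta_0d_{\min}/(d_{\min}+\tau)$,
$$\rho\ge\chi\max\{\sqrt\kappa/\tau,\ \sqrt h/d_{\min}\},$$
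with asymptotic equality when $\tau=o(a)$. Part (a) follows from Theorem 3.

With trimming, $\sqrt h/d_{\min}\to0$, and $\rho\to0$ when $\tau\asymp a$. Part (b) then follows from Theorem 2.

Without trimming, $h\sim2\log n/\log\log n$ when $a\asymp d_c$. Also, $h\asymp\log n/\log\log n$ when $a\le(\log n)^{2/3}$, and $h\le\log n=o(a^2)$ for larger $a$. Hence $\chi\sqrt h/d_{\min}$ has lower limit above one in case (c), and upper limit below one in case (d). In case (d), we also have $\tau_c^2\asymp a^{-1}\log n=o(a^2)$. Theorems 3 and 2 give the two conclusions. ∎
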